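\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\tilde{\eps}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Geo}[1]{\mathrm{Geom}_{#1}}
\newcommand{\Exp}[1]{\mathrm{Exp}_{#1}}

\title{Ex-Post Private Hyperparameter Tuning via Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that we run a random subset of mechanisms $\cM_1,\dots,\cM_d$, where
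$\cM_i$ is $\eps_i$-differentially private, and publish the best result.
\citet{GKK25} proved that, for a suitable law of the subset, a result coming
from $\cM_i$ costs only $2\eps_i+\eps'$ in privacy, however large the other
budgets are. Here $\eps'>0$ is a free parameter.

We prove this theorem without computing the output distribution. A run on one
dataset can be turned into a run on a neighboring dataset by deleting results
at random, and the winner stays the winner unless it is itself deleted.
Nothing else about the maximum is needed, so the argument also covers the
release of the top $m$ results, a Pareto front, or a best ensemble. In
addition, we give a short proof of the R\'enyi version of the theorem, with
the same constants, from Bernoulli's inequality.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\citep{DMNS06} limits how much the probability of an
output can change when one person's data changes. The limit is usually fixed
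in advance. An analyst who must reach a given accuracy would rather be charged
according to the result actually obtained, and the next definition permits
this.

\begin{definition}[Ex-post DP, \citealp{WRLWN19}]
Let $\teps$ assign a nonnegative number to each output of a mechanism $\cM$.
We call $\cM$ \emph{ex-post $\teps$-DP} if
$\Pr[\cM(D)=o]\le e^{\teps(o)}\Pr[\cM(D')=o]$ whenever $o$ is an output and
$D,D'$ are neighbors. If $\teps$ is a constant $\eps$, we call $\cM$
\emph{$\eps$-DP}.
\end{definition}

\paragraph{Selection from Private Candidates.}
To tune hyperparameters, one trains many private models and keeps the best.
\citet{LT19} showed that the best of a geometric number of runs of an
$\eps$-DP mechanism is $3\eps$-DP. \citet{PS22} reached $2\eps$ with another
law for the number of runs and also treated R\'enyi DP, and \citet{KRW24}
extended their approach to privacy profiles. Each of these analyses begins
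with an explicit formula for the distribution of the best run.

\paragraph{Random Dropping.}
\citet{CLNSS23} obtained a simpler analysis by executing every run with a
shared, secret, random probability. As with the noisy threshold in the Sparse
Vector Technique~\citep{DNRRV09}, their proof shifts the secret when it passes
to a neighboring dataset. \citet{GKK25} let the dropping probability of each
mechanism depend on its own budget $\eps_i$. Their main theorem (Theorem~11
there) is the ex-post bound $2\eps_i+\eps'$, where $i$ is the index of the
winner. Their proof, the simplest one we know of, has three steps. It writes
the probability of an output as an infinite series, each term of which has a
product over the losing mechanisms. It then bounds three kinds of factors
separately, and finally it re-indexes the series. More recently,
\citet{CHU26} used a shift of the same type for the related testing problem.

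\subsection{Our Contributions}

Our main contribution is a simpler proof of the theorem of \citet{GKK25}, for
the same algorithm and with the same bound (Theorem~\ref{thm:pure}). The
original proof is already short; what we remove is the calculation. There is
no formula for the output distribution, no series, and no estimate for the
losing mechanisms. The DP hypothesis is used once, to see that the bias of a
certain coin lies in $[e^{-2\eps_j},1]$.

The proof also explains why the budgets of the losers do not appear in the
bound, a feature that \citet{GKK25} found surprising. A large budget makes a
result likely to be deleted in our coupling, and deleting a loser changes
nothing. Accordingly, the same argument applies to every selection rule that
is unaffected by deleting unselected results (Theorem~\ref{thm:stable}). One
such rule gives their generalized AboveThreshold theorem.

We also reprove their R\'enyi DP theorem (Theorem~\ref{thm:rdp}). Here we keep
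their product formula and their shift. The reverse H\"older inequality, the
post-processing step and the AM--GM optimization are all replaced by one use
of Bernoulli's inequality.

Our ingredients have precedents. The shift of the shared randomness comes from
the works above. Rejection sampling with the likelihood ratio of a private
mechanism was used by \citet{KLNRS11} to simulate local protocols, and the
equivalent mixture decomposition drives the analysis of shuffling by
\citet{FMT21}. \citet{CHU26} use Poisson thinning to identify the law of a
success count on a fixed dataset. The step that we have not seen before is to
thin the whole set of results on one dataset into the set of results on its
neighbor.

\section{Preliminaries}

The neighbor relation $D\sim D'$ is symmetric. As in \citet{GKK25}, output
sets are discrete, and any score attached to an output is regarded as part of
it.

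\paragraph{R\'enyi DP.}
For $\alpha>1$, let
$\mathrm{D}_\alpha(P\,\|\,Q)=\frac1{\alpha-1}\log\sum_o P(o)^\alpha Q(o)^{1-\alpha}$.
In sums of this form, terms with $P(o)=0$ are omitted. The following
definition is needed only in Section~\ref{sec:rdp}.

\begin{definition}[Ex-post RDP, \citealp{GKK25}]
We call $\cM$ \emph{ex-post $(\alpha,\teps)$-RDP} if every pair $D\sim D'$
satisfies
\begin{equation}\label{eq:rdp}
  \sum_o \frac{\Pr[\cM(D)=o]^\alpha}
              {\bigl(e^{\teps(o)}\Pr[\cM(D')=o]\bigr)^{\alpha-1}}\le 1 .
\end{equation}
If $\teps$ is a constant $\eps$, this says that
$\mathrm{D}_\alpha(\cM(D)\,\|\,\cM(D'))\le\eps$, which is
\emph{$(\alpha,\eps)$-RDP}~\citep{Mir17}.
\end{definition}

\paragraph{Selection.}
We are given mechanisms $\cM_1,\dots,\cM_d$ with values in a totally ordered
set $\cO$. A \emph{candidate} is a pair $(o,i)\in\cO\times[d]$. Candidates are
compared lexicographically, and $\max\emptyset=\perp$. Once $D\sim D'$ are
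fixed, $\cQ_j$ and $\cQ'_j$ denote the laws of $\cM_j(D)$ and $\cM_j(D')$,
while $\cA$ and $\cA'$ denote the output laws of the selection algorithm on
$D$ and $D'$.

\paragraph{Distributions.}
A $\Ber(p)$ variable is $1$ with probability $p$ and $0$ otherwise. The law
$\Geo{p}$ has mass $(1-p)p^k$ at $k=0,1,2,\dots$, and $\Exp{\lambda}$ has
density $\lambda e^{-\lambda k}$ on $k>0$. Both are memoryless. That is, let
$k\sim\Geo{e^{-\eps'}}$ and $t=1$, or let $k\sim\Exp{\eps'}$ and $t\ge0$. Then
\begin{equation}\label{eq:memoryless}
  k+t \text{ has the law of $k$ conditioned on } k\ge t,
  \qquad\text{and}\qquad \Pr[k\ge t]=e^{-\eps' t}.
\end{equation}

\section{Warm-Up: Changing the Dataset by Dropping}

Consider a single $\eps$-DP mechanism, with laws $\cQ$ on $D$ and $\cQ'$ on
$D'$. Draw $o\sim\cQ$, and keep it with probability $e^{-\eps}\cQ'(o)/\cQ(o)$.
We end up holding $o$ with probability $e^{-\eps}\cQ'(o)$. This is exactly
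what we would get by running the mechanism on $D'$ with probability
$e^{-\eps}$ and skipping it otherwise.

Thus a deletion can change the dataset, and its only side effect is a little
more dropping. The algorithm of the next section drops by a random amount
anyway, so it can absorb this side effect.

\section{Ex-Post Hyperparameter Tuning}

Algorithm~\ref{alg:tuning} is Algorithm~3 of \citet{GKK25}. Given $k$, its
iterations use independent randomness.

\begin{algorithm}[ht]
\caption{Selection with random dropping \citep{GKK25}}
\label{alg:tuning}
\begin{algorithmic}
  \REQUIRE Dataset $D$; mechanisms $\cM_j$ with budgets $\eps_j\ge0$;
           distribution $\cE$ on $[0,\infty)$.
  \STATE Draw $k\sim\cE$ and set $S\gets\emptyset$
  \FOR{$j=1,\dots,d$}
    \STATE Draw $y_j\sim\Ber(e^{-\eps_j k})$
    \IF{$y_j=1$}
      \STATE Draw $o\sim\cM_j(D)$ and add $(o,j)$ to $S$
    \ENDIF
  \ENDFOR
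  \RETURN $\max S$
\end{algorithmic}
\end{algorithm}

\subsection{Pure-DP}

\begin{theorem}[{\citealp[Theorem 11]{GKK25}}]\label{thm:pure}
Suppose that $\cM_j$ is $\eps_j$-DP for every $j\in[d]$, and take
$\cE=\Geo{e^{-\eps'}}$ with $\eps'>0$. Then Algorithm~\ref{alg:tuning} is
ex-post $\teps$-DP for $\teps(o,i)=2\eps_i+\eps'$ and $\teps(\perp)=0$.
\end{theorem}

\begin{proof}
Fix $D\sim D'$. Whether $S$ is empty does not depend on the data, so
$\cA(\perp)=\cA'(\perp)$.

Run the algorithm on $D$, and form $T\subseteq S$ by keeping each $(o,j)\in S$
independently with probability
\[
  r_j(o):=e^{-\eps_j}\,\cQ'_j(o)/\cQ_j(o),
\]
which lies in $[e^{-2\eps_j},1]$ because $\cM_j$ is $\eps_j$-DP (read $0/0$ as
$1$). Given $k$, the iterations are still independent, and the $j$th one puts
$(o,j)$ into $T$ with probability
\[
  e^{-\eps_j k}\,\cQ_j(o)\,r_j(o)=e^{-\eps_j(k+1)}\,\cQ'_j(o).
\]
This is the algorithm on $D'$ with $k+1$ in place of $k$. So, by
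\eqref{eq:memoryless}, $T$ is distributed as the set built on $D'$ conditioned
on $k\ge1$, an event of probability $e^{-\eps'}$. If the maximum of $S$ is
kept, then it is the maximum of $T$. Hence
\[
  \cA'(o,i)\;\ge\; e^{-\eps'}\Pr[\max T=(o,i)]
           \;\ge\; e^{-\eps'}\,e^{-2\eps_i}\,\cA(o,i). \qedhere
\]
\end{proof}

The bound on $\cA(o,i)$ used just one property of the maximum. Let $C$ be a
data-independent rule that picks a subset $C(S)\subseteq S$ from each finite
set $S$ of candidates. Call $C$ \emph{stable} if
\[
  C(S)\subseteq T\subseteq S \quad\Longrightarrow\quad C(T)=C(S).
\]
This is a set-valued form of independence of irrelevant
alternatives~\citep{Nash50}. We take the name from sample
compression~\citep{BHMZ20}.

\begin{theorem}[Stable rules]\label{thm:stable}
In the setting of Theorem~\ref{thm:pure}, let the algorithm return $C(S)$ for
a stable rule $C$. Then it is ex-post $\teps$-DP for
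$\teps(R)=\eps'+2\sum_{(o,j)\in R}\eps_j$.
\end{theorem}

\begin{proof}
Form $T$ as before. If $C(S)=R$ and all of $R$ is kept, then $C(T)=R$. Hence
\[
  \cA'(R)\;\ge\; e^{-\eps'}\Pr[C(T)=R]
  \;\ge\; e^{-\eps'}\,\cA(R)\prod_{(o,j)\in R}e^{-2\eps_j}. \qedhere
\]
\end{proof}

For example, let $C$ pick the candidate of least index among those whose value
reaches a fixed threshold, and nothing if there is none. The cost is
$2\eps_i+\eps'$ on success and $\eps'$ on failure, which is the generalized
AboveThreshold theorem of \citet[Theorem~10]{GKK25}. Other stable rules pick
the $m$ largest candidates, or the maximal candidates in a partial order (a
Pareto front). Yet another picks the best ensemble, meaning the subset of $S$
that comes first in an arbitrary fixed ranking of sets of candidates. For this
last rule the event $C(S)=R$ need not split into one condition per mechanism,
so in general there is no product formula from which to start.

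\subsection{R\'enyi DP}\label{sec:rdp}

For R\'enyi DP, the shared variable $k$ is drawn from an exponential
distribution.

\begin{theorem}[{\citealp[Theorem 13]{GKK25}}]\label{thm:rdp}
Suppose that $\cM_j$ is $(\alpha,\eps_j)$-RDP for every $j\in[d]$, and take
$\cE=\Exp{\eps'}$ with $\eps'>0$. Put $\tau_i=\Pr[y_i=1]$ and
$\tau=\sum_i\tau_i$. For any $\ell_1,\dots,\ell_d\ge0$,
Algorithm~\ref{alg:tuning} is ex-post $(\alpha,\teps)$-RDP for
\[
  \teps(o,i)=(2+\ell_i)\eps_i+(1+\ell_i)\eps'
    +\frac{\log(\tau+1)+\sum_{j\ne i}e^{-\eps_j(1+\alpha\ell_i)}}{\alpha-1},
  \qquad
  \teps(\perp)=\frac{\log(\tau+1)}{\alpha-1}.
\]
\end{theorem}

The ratio $r_j$ may now exceed $1$, so it cannot serve as the bias of a coin.
However, its $\alpha$th moment is still at most $1$. The next lemma uses such
a moment bound to show that, after the shift, a mechanism on $D'$ avoids any
given set with not much smaller probability than it did on
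$D$.\footnote{The lemma takes the place of Lemma~15 in the arXiv version of
\citet{GKK25}, and it avoids a slip in the proof given there. That proof
begins with $(1-a)^\alpha(1-x)^{1-\alpha}\le e^{(\alpha-1)x-\alpha a}$, which
fails for $\alpha=2$, $a=1/4$ and $x$ close to $1/2$. As we show here, their
theorem is correct as stated.}

\begin{lemma}\label{lem:avoid}
Suppose that $\mathrm{D}_\alpha(\cQ'\,\|\,\cQ)\le\eps$. Let $k,\ell\ge0$ and
$z=e^{-\eps(1+\alpha\ell)}$. Then every $U\subseteq\cO$ satisfies
\[
  1-e^{-\eps k}\cQ(U)\;\le\;
  e^{z/(\alpha-1)}\bigl(1-e^{-\eps(k+1+\ell)}\cQ'(U)\bigr).
\]
\end{lemma}

\begin{proof}
Write $a=e^{-\eps k}\cQ(U)$ and $b=e^{-\eps(k+1+\ell)}\cQ'(U)$. We may restrict
to the support of $\cQ$, since it contains that of $\cQ'$. With
$r(o)=e^{-\eps(1+\ell)}\cQ'(o)/\cQ(o)$, the hypothesis reads
$\sum_o\cQ(o)r(o)^\alpha\le z$. Multiply Bernoulli's inequality
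$\alpha r(o)\le\alpha-1+r(o)^\alpha$ by $e^{-\eps k}\cQ(o)$ and sum over
$o\in U$ to get $\alpha b\le(\alpha-1)a+z$. Since $z\le1$, it follows that
\[
  (\alpha-1)(b-a)\le z-b\le z(1-b).
\]
Therefore
$1-a\le\bigl(1+\frac{z}{\alpha-1}\bigr)(1-b)\le e^{z/(\alpha-1)}(1-b)$.
\end{proof}

We now factor the probability of an output into the winner's own probability
and a weight, as \citet{PS22} do, and bound the ratio of the weights
uniformly, as \citet{KRW24} do.

\begin{proof}[Proof of Theorem~\ref{thm:rdp}]
Fix $D\sim D'$ and $i\in[d]$. Let $U_{j,o}=\{u\in\cO:(u,j)>(o,i)\}$. Then
$\cA(o,i)=\cQ_i(o)\,w(o)$, where
\[
  w(o)=\E_k\Bigl[e^{-\eps_i k}\prod_{j\ne i}
        \bigl(1-e^{-\eps_j k}\cQ_j(U_{j,o})\bigr)\Bigr]\;\le\;\tau_i .
\]
In the same way $\cA'(o,i)=\cQ'_i(o)\,w'(o)$, with $\cQ'_j$ in place of
$\cQ_j$. Put $t=1+\ell_i$ and
$Z=\frac1{\alpha-1}\sum_{j\ne i}e^{-\eps_j(1+\alpha\ell_i)}$. Applying
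Lemma~\ref{lem:avoid} to each factor, and then \eqref{eq:memoryless}, we get
\[
  w(o)\le e^{Z+t\eps_i}\,\E_k\Bigl[e^{-\eps_i(k+t)}\prod_{j\ne i}
        \bigl(1-e^{-\eps_j(k+t)}\cQ'_j(U_{j,o})\bigr)\Bigr]
      \le e^{Z+t\eps_i+t\eps'}\,w'(o).
\]
Since $\teps(o,i)=\eps_i+(Z+t\eps_i+t\eps')+\frac{\log(\tau+1)}{\alpha-1}$,
the two bounds on $w(o)$ and the RDP guarantee of $\cM_i$ give
\[
  \sum_o\frac{\cA(o,i)^\alpha}{\bigl(e^{\teps(o,i)}\cA'(o,i)\bigr)^{\alpha-1}}
  \;\le\;\sum_o\frac{w(o)}{\tau+1}\cdot
        \frac{\cQ_i(o)^\alpha}{\bigl(e^{\eps_i}\cQ'_i(o)\bigr)^{\alpha-1}}
  \;\le\;\frac{\tau_i}{\tau+1}.
\]
The output $\perp$ contributes at most $1/(\tau+1)$ to the sum in
\eqref{eq:rdp}, because $\cA(\perp)=\cA'(\perp)$. The whole sum is thus at
most $(1+\sum_i\tau_i)/(\tau+1)=1$.
\end{proof}

\section{Conclusion and Open Problems}

The two terms of the bound $2\eps_i+\eps'$ correspond to two events: the
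winner survives one rejection step, and the shared variable $k$ is nonzero.
Seen this way, the pure-DP theorem needs no description of the output law and
holds for every stable rule. Our R\'enyi proof still relies on such a
description, and it would be interesting to obtain the same constants from a
coupling alone. We have not addressed the two questions raised by
\citet{GKK25}, on removing the parameters $\ell_i$ and on an analogue for
zero-concentrated DP.

\end{document}
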